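# On the evaluation complexity of nonlinear least-squares problems with limited rank deficiency, and its consequences for equality-constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cubic regularization drives either the residual or the scaled gradient of a least-squares problem below $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ evaluations. We obtain smaller exponents that depend on the degeneracy of the problem rather than on its number of variables. Suppose that the residuals have Lipschitz continuous second derivatives that can be evaluated, and that the initial level set is bounded. Suppose also that the Hessian of the sum of squares has nullity at most $k$ at its second-order critical points in that set; at a zero of the residual, this is the nullity of the Jacobian. Then the number of evaluations needed is $\mathcal O(\log^2(1/\epsilon))$ for $k=1$, $\mathcal O(\epsilon^{-1/3})$ for $k=2$, and $\mathcal O(\epsilon^{-3(k-1)/(2k+4)})$ for $k\ge3$. When bounds on the variables are allowed, a lower bound of Sun and Bao shows that these orders are optimal among deterministic methods for $k\ge2$.

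Under a uniform version of the nullity condition, boundedness can be dropped for $k=1$ and $k=2$, at costs $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ and $\mathcal O(\epsilon^{-4/3})$. For equality-constrained problems whose constraint violation satisfies that condition and has a bounded level set, we find a relative KKT point or a critical point of the violation in $\mathcal O(\epsilon^{-(k-1)/3})$ evaluations when $k\ge2$, without a constraint qualification. This is below $\epsilon^{-3/2}$ for $k\le5$. Only evaluations are counted; our nonconvex subproblems are solved globally.

## 1 Introduction

Fitting data, solving nonlinear equations and restoring feasibility all lead to the problem

$$\min_x\ \Phi(x)=\tfrac12\|r(x)\|^2,\qquad r:\mathbb R^n\to\mathbb R^m. \tag{1.1}$$

When the Jacobian $J$ of $r$ may lose rank, a small gradient $J^Tr$ does not reveal whether the residual is close to zero. Cartis, Gould and Toint [1] therefore proposed to stop when

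$$\|r(x)\|\le\epsilon_p\quad\text{or}\quad\|g_r(x)\|\le\epsilon_d,\qquad g_r(x)=\frac{J(x)^Tr(x)}{\|r(x)\|}. \tag{1.2}$$

They proved that adaptive cubic regularization achieves this in $\mathcal O(\max\{\epsilon_d^{-3/2},\epsilon_p^{-1/2}\})$ evaluations [1, Theorem 3.2]. They also minimized $f(x)$ subject to $c(x)=0$, reaching a relative KKT point or a critical point of $\|c\|$ in $\mathcal O(\epsilon_d^{-3/2}\epsilon_p^{-1/2})$ evaluations [1, Theorem 5.4]. They asked whether order $\epsilon^{-3/2}$ is possible for that problem when both tolerances equal $\epsilon$.

These results were later extended to convex constraints and higher-order models [2, 3], and to models of the individual residuals [4]. Dimou and O'Neill [5] recently obtained order $\epsilon^{-3/2}$ for the gradient of the Lagrangian with a sequential cubic method. For unconstrained problems of unrestricted dimension, the exponent $3/2$ cannot be lowered without further assumptions [6].

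It can be lowered on a bounded domain of fixed dimension. This line of work began with Vavasis [7] and continued with the trapping methods of [8, 9, 10]. The result closest to ours is due to Sun and Bao [11], who determined the deterministic complexity of finding a stationary point of a function with Lipschitz Hessian on $[0,1]^n$. Randomized methods are studied in [12]. Define

$$N_1(\epsilon)=\log^2(2/\epsilon),\qquad N_2(\epsilon)=\epsilon^{-1/3},\qquad N_k(\epsilon)=\epsilon^{-\frac{3(k-1)}{2(k+2)}}\quad(k\ge3). \tag{1.3}$$

The complexity found in [11] is of order $N_n(\epsilon)$ for $n\ge2$, and $\log(1/\epsilon)$ for $n=1$. Its exponent tends to $3/2$ as $n$ grows, so little is gained on large problems.

A large problem, however, may be singular in only a few directions. We show that, for the test (1.2), the number of variables in this bound can be replaced by the number $k$ of degenerate directions. If that number is at most three and the level set is bounded, for example, then $\mathcal O(\epsilon^{-3/5})$ evaluations suffice. The constant depends on the problem, but the exponent does not depend on $n$ or $m$. For $k\le2$ we also obtain

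$$M_1(\epsilon)=\epsilon^{-1}\log(2/\epsilon),\qquad M_2(\epsilon)=\epsilon^{-4/3} \tag{1.4}$$

without any bound on the level set, and with no explicit dependence on $n$ or $m$. The same technique handles equality constraints whose Jacobian need not have full row rank.

Several ingredients are borrowed:

- Alternating cuts with descent is the cut-and-flow method of [8], and the use of two parallel cuts comes from [8, 9].
- Our penalties and final refinement follow the variational principles of Ekeland [13] and Borwein and Preiss [14].
- Eliminating well-conditioned variables is familiar from variable projection [15], and branching only on nonconvex directions from [16]. Pruning by near-optimality is as in [17].
- Our degeneracy assumption relaxes the strict-saddle condition [18].

What we add is a way to search a cut at the cost of a $(k-1)$-dimensional grid although the degenerate directions vary from point to point, a way to combine these local searches globally, and a trapping argument for degenerate constraints.

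Section 2 states the assumptions. Section 3 gives the least-squares algorithm, its complexity and the sharpness of the bound. Sections 4 and 5 treat equality constraints, and Section 6 concludes.

## 2 Local models and degeneracy

### 2.1 Models and local steps

We minimize $\varphi(x)=\|r(x)\|$ over a closed convex set $\mathcal F$, starting from $x_0\in\mathcal F$. Problem (1.1) is the case $\mathcal F=\mathbb R^n$. With $\mathcal N_{\mathcal F}$ denoting the normal cone, the test (1.2) becomes

$$\|r(x)\|\le\epsilon_p\quad\text{or}\quad \operatorname{dist}\big(-g_r(x),\mathcal N_{\mathcal F}(x)\big)\le\epsilon_d, \tag{2.1}$$

where $\epsilon_p>0$ and $\epsilon_d\in(0,1]$. Put

$$\mathcal L=\{x\in\mathcal F:\varphi(x)\le\varphi(x_0)\},\qquad \Delta=\varphi(x_0)-\inf_{\mathcal F}\varphi .$$

We write $B(x,d)$ for the closed Euclidean ball. Let $X\subseteq\mathcal F$ be a convex set containing all points of $\mathcal F$ within distance one of $\mathcal L$.

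**AR.1** On $X$, the function $r$ is twice continuously differentiable, $\|J\|\le\kappa_J$, and $\nabla^2r$ is Lipschitz continuous with constant $L$. Here $\kappa_J,L\ge1$, and $\nabla^2 r$ carries the norm of a bilinear map.

An *evaluation* returns $r$, $J$ and $\nabla^2r$ at one point of $\mathcal F$. This is more information than in [1], where an approximate Hessian of $\Phi$ is enough. Let $T_x$ be the second-order Taylor polynomial of $r$ at $x$, and let $\varphi_x=\|T_x\|$. For $x,x'\in X$,

$$|\varphi(x')-\varphi_x(x')|\le\|r(x')-T_x(x')\|\le L\|x'-x\|^3,\qquad \|J(x')-T_x'(x')\|\le L\|x'-x\|^2. \tag{2.2}$$

Minimizing a model requires no evaluations, and all such minimizations below are global.

For $d\in(0,1]$, call $x\in\mathcal L$ *$d$-stalled* if

$$\varphi(x)\le\varphi(x')+3Ld^3\quad\text{for all }x'\in\mathcal F\cap B(x,d).$$

A *$d$-step* from $x$ minimizes $\varphi_x$ over $\mathcal F\cap B(x,d)$. The minimizer is accepted if its model value is at most $\varphi(x)-2Ld^3$. By (2.2), an accepted step lowers $\varphi$ by at least $Ld^3$, and a rejection sh ows that $x$ is $d$-stalled.

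### 2.2 The degeneracy assumption and useful results

Fix $1\le k\le n$. Our assumption concerns stalled points only. It says that, near such a point, the sublevel sets of $\varphi$ are strongly convex in all but $k$ directions.

**AD($k$)** There are $K\ge1$ and $\rho_0\in(0,1]$ with the following property. If $d\le\rho_0$ and $a\in\mathcal L$ is $d$-stalled, the evaluation at $a$ yields a matrix $U\in\mathbb R^{k\times n}$ with orthonormal rows such that

$$\|x-x'\|\le K\|U(x-x')\|_\infty+K\Big[\max\{\varphi(x),\varphi(x')\}-\varphi\big(\tfrac{x+x'}2\big)\Big]_+^{1/2} \tag{2.3}$$

for all $x,x'\in\mathcal F\cap B(a,d)$.

Every problem satisfies AD($n$), with any orthogonal $U$ and $K=\sqrt n$. The next lemma shows when a smaller $k$ is available. Eigenvalues are numbered in increasing order.

**Lemma 2.1.** Let AR.1 hold, let $k<n$, and suppose that $\|r\|\le\kappa_r$ and $\|\nabla^2r\|\le\kappa_H$ on $X$. Each of the following conditions implies AD($k$), with the rows of $U$ being eigenvectors for the $k$ smallest eigenvalues of $\nabla^2\Phi(a)$.

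1. There are $\mu,\bar d>0$ such that $\lambda_{k+1}(\nabla^2\Phi(a))\ge\mu$ whenever $a\in\mathcal L$ is $d$-stalled for some $d\le\bar d$.
2. Throughout $\mathcal L$, at least $n-k$ singular values of $J$ are at least $\sigma>0$, and $\kappa_H\|r\|\le\sigma^2/2$.
3. $\mathcal F=\mathbb R^n$, $\mathcal L$ is bounded, and $\nabla^2\Phi$ has nullity at most $k$ at each point of $\mathcal L$ where $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$.

**Proof.** On $X$, the Hessian of $\Phi$ has norm at most $H=\kappa_J^2+\kappa_r\kappa_H$ and Lipschitz constant $L_\Phi=3\kappa_J\kappa_H+\kappa_rL$.

Under condition 1, take $\rho_0=\min\{1,\bar d,\mu/(2L_\Phi)\}$. The matrix $\nabla^2\Phi+(H+\mu)U^TU$ is at least $\mu I$ at $a$, and hence at least $\frac12\mu I$ on $\mathcal F\cap B(a,d)$. With $s=x-x'$ and $\bar x=(x+x')/2$, strong convexity gives

$$\frac\mu{16}\|s\|^2\le\frac{H+\mu}8\|Us\|^2+\frac{\Phi(x)+\Phi(x')}2-\Phi(\bar x).$$

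The terms involving $\Phi$ sum to at most $\kappa_r[\max\{\varphi(x),\varphi(x')\}-\varphi(\bar x)]_+$. Thus (2.3) holds with $K^2=\max\{2k(H+\mu),16\kappa_r\}/\mu$.

Condition 2 implies condition 1 with $\mu=\sigma^2/2$, because $\nabla^2\Phi\succeq J^TJ-\kappa_H\|r\|I$.

Suppose that condition 3 holds and condition 1 fails. Then there are $d_j\to0$ and $d_j$-stalled points $a_j$ with $\lambda_{k+1}(\nabla^2\Phi(a_j))\le1/j$. By compactness we may assume that $a_j\to a\in\mathcal L$. For each unit vector $u$,

$$\Phi(a_j\pm d_ju)\ge\Phi(a_j)-3\kappa_rLd_j^3.$$

Taylor expansion gives $|u^T\nabla\Phi(a_j)|=\mathcal O(d_j)$. Adding the two inequalities gives $u^T\nabla^2\Phi(a_j)u\ge-\mathcal O(d_j)$. Hence $\nabla\Phi(a)=0$ and $\nabla^2\Phi(a)\succeq0$, while $\lambda_{k+1}(\nabla^2\Phi(a))=0$. This contradicts condition 3. □

## 3 Evaluation complexity for least-squares problems of limited degeneracy

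Throughout this section AR.1 and AD($k$) hold, and $C$ denotes a positive constant depending only on $k,K,L$ and $\rho_0$. We set

$$\Gamma=5000\,kLK^3,\quad \rho=\min\Big\{\rho_0,\frac1{4\Gamma}\Big\},\quad \ell_0=\frac\rho{4K},\quad \delta=\min\Big\{\frac{\rho^2}K,\sqrt{\frac{\epsilon_d}{100\,\Gamma}}\Big\}, \tag{3.1}$$

and $e(w)=2L(3Kw)^3$. Note that $12\delta\le\ell_0$ and $\delta^{-2}\le C\epsilon_d^{-1}$.

### 3.1 Searching a cut

The *chart* at a $\rho$-stalled point $a$ is the set $\mathcal F\cap B(a,\rho)$, with coordinates $\pi(x)=U(x-a)\in\mathbb R^k$. For a box $E\subset\mathbb R^k$, let

$$\mathcal D(E)=\{x\in\mathcal F\cap B(a,\rho):\pi(x)\in E\}.$$

This set is compact and convex. A *slab* is a box with one side of length at most $2\delta$.

Although $\mathcal D(E)$ may be $n$-dimensional, it can be searched at the cost of a grid on $E$. The reason is that, by (2.3), two near-minimizers with similar coordinates must be close to each other.

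**Lemma 3.1.** Let $E$ be a box with sides at most $\ell\le\rho$, and let $\delta\le w\le\rho$. Let $h$ be either $\max\{\varphi,\delta^2\}$ or $\varphi+P$, where $P$ is a known continuous function with $0\le P\le\delta^2$ on the chart. There is a procedure, the *probe of $E$ at resolution $w$*, that returns

- evaluated points of the chart such that the balls of radius $3Kw$ around them contain every minimizer of $h$ on $\mathcal D(E)$;
- if $\mathcal D(E)\neq\emptyset$, an evaluated point $\hat x\in\mathcal D(E)$ with $h(\hat x)\le\min_{\mathcal D(E)}h+e(w)$.

It uses at most $C[(\ell/w)^{k-1}+\log(1/\delta)]$ evaluations if $E$ is a slab, and at most $C\log(1/\delta)$ if $\ell\le12\delta$.

**Proof.** Let $I\ge0$ be the least integer with $2^Iw\ge\rho$, and put $w_i=2^{I-i}w$ for $0\le i\le I$. Then $w_i\le2\rho$. Divide $E$ into nested cells, using at level $i$ a grid of spacing $w_i$ anchored at a vertex of $E$. Write $h_x$ for $h$ with $\varphi$ replaced by $\varphi_x$.

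At each level we keep some *live* cells $Z$, each with an evaluated point $x_Z$. We maintain the following property for every minimizer $x_*$ of $h$ on $\mathcal D(E)$:

$$\pi(x_*)\in Z\quad\text{and}\quad\|x_*-x_Z\|\le3Kw_i\quad\text{for some live cell $Z$ of level $i$}. \tag{3.2}$$

At level zero the only cell is $E$, and $x_E=a$ satisfies (3.2).

To pass to level $i+1$, let $\varepsilon=L(3Kw_i)^3$. For each child $Z'$ of each live cell $Z$, minimize $h_{x_Z}$ over $\mathcal D(Z')\cap B(x_Z,3Kw_i)$, discarding $Z'$ if this set is empty. Denote the minimizer by $x_{Z'}$ and the minimum by $v_{Z'}$, and let $v$ be the least of these values. Declare $Z'$ live if $v_{Z'}\le v+2\varepsilon$, and in that case evaluate at $x_{Z'}$.

We may assume that $\mathcal D(E)\ne\emptyset$. Let $h_*$ be the minimum of $h$ there. Each model used has error at most $\varepsilon$, so (3.2) gives $|v-h_*|\le\varepsilon$. Given $x_*$, take $Z$ from (3.2) and a child $Z'$ containing $\pi(x_*)$. Then $v_{Z'}\le h_*+\varepsilon\le v+2\varepsilon$. Hence $Z'$ is live and $h(x_{Z'})\le h_*+2\varepsilon$.

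The midpoint of $x_*$ and $x_{Z'}$ lies in $\mathcal D(E)$, so its $h$-value is at least $h_*$. Since $0\le h-\varphi\le\delta^2$, inequality (2.3) gives

$$\|x_*-x_{Z'}\|\le Kw_{i+1}+K\sqrt{2\varepsilon+\delta^2}.$$

By (3.1), $2\varepsilon\le432LK^3\rho\,w_{i+1}^2\le w_{i+1}^2$, and also $\delta\le w_{i+1}$. This proves (3.2) at level $i+1$.

Level $I$ gives the required balls. Minimize each model over the part of $\mathcal D(E)$ in its ball, and let $\hat x$ be the point of least model value. The model errors are at most $e(w)/2$, so $h(\hat x)\le h_*+e(w)$.

A slab has at most $2(1+\ell/w_i)^{k-1}$ cells at level $i$. A box with $\ell\le12\delta$ has at most $12^k$. Summing over the levels gives the evaluation counts. □

### 3.2 Description of the algorithm

The algorithm keeps a current point $x$, called the *pivot*. It first finds a chart that the pivot cannot leave by descending, and then shrinks a box $Q$ around $\pi(x)$.

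Let $Q^\delta$ denote $Q$ enlarged by $\delta$ in each coordinate direction, and let $Q_0=[-\ell_0,\ell_0]^k$. The *shell* of a chart is the union of the sets $\mathcal D(E)$ over the $2k$ slabs $E=\{y\in Q_0^\delta:\pm y_i\ge\ell_0\}$.

A probe leaves an error $e(w)$, which we remove in one of two ways. Variant T tilts the objective by adding a *cone* $s\|\cdot-x\|$ of small slope $s$, centred at the pivot. Variant D descends until it has gained more than the error. Their resolutions for a box of size $\ell$ are

$$w(\ell)=\max\{\delta,\delta^{2/3}\ell^{1/2}\}\quad\text{(T)},\qquad w(\ell)=\delta^{\frac3{k+2}}\ell^{\frac{k-1}{k+2}}\quad\text{(D)}. \tag{3.3}$$

Both lie in $[\delta,\rho]$ when $\delta\le\ell\le\rho$. We put $e_0=e(w(\ell_0))$.

---

**Algorithm 3.1: Trapping in the degenerate directions.**

Set $x=x_0$. Whenever a $\delta$-step is rejected, go directly to Stage 3.

**Stage 1: locate a chart.**

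- **1a.** If $x$ is within distance $\ell_0/2$ of a recorded centre $a$, go to Stage 2 with the chart at $a$.
- **1b.** Attempt a $\rho$-step. If it is accepted, return to 1a.
- **1c.** Record $a=x$ as a centre. Probe the slabs of its shell with $h=\varphi$ at resolution $w(\ell_0)$. Move to the best point returned if this lowers $\varphi$ by at least $e_0$. In variant D, then take $\lceil2e_0/(L\delta^3)\rceil$ $\delta$-steps. Return to 1a.

**Stage 2: shrink the trap.** Set $Q=Q_0$. Set $P=(4e_0/\ell_0)\|\cdot-x\|$ in variant T and $P=0$ in variant D, and write $\psi=\varphi+P$. While a longest side of $Q$, say $[b,b+\ell]$ in coordinate $i$, has $\ell\ge12\delta$, do the following.

- **2a.** Probe $E_j=\{y\in Q:|y_i-b-j\ell/3|\le\delta\}$ for $j=1,2$, with $h=\psi$ at resolution $w(\ell)$. Move to the best point returned if this lowers $\psi$.
- **2b.** In variant T, add $(12e(w(\ell))/\ell)\|\cdot-x\|$ to $P$. In variant D, take $\lceil e(w(\ell))/(L\delta^3)\rceil$ $\delta$-steps.
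- **2c.** If $\pi_i(x)\ge b+\ell/2$, replace this side by $[b+\ell/3,b+\ell]$. Otherwise replace it by $[b,b+2\ell/3]$.

Finally, probe $Q$ with $h=\psi$ at resolution $\delta$, and move if this lowers $\psi$.

**Stage 3: refine.** Set $z_0=x$, $\delta_{-1}=\delta$ and $\eta_{-1}=0$. For $j=0,1,\ldots$, put

$$\delta_j=2^{1-2^j}\delta,\qquad\eta_j=\eta_{j-1}+8\Gamma\delta_{j-1}^3/\delta_j,$$

and let $z_{j+1}$ minimize $\varphi_{z_j}+\eta_j\|\cdot-z_j\|$ over $\mathcal F\cap B(z_j,\delta_j)$. Stop when $z_{j+1}$ satisfies (2.1).

---

### 3.3 Evaluation complexity

Let $\ell_1\ge\ell_2\ge\cdots$ be the lengths of the sides cut in Stage 2. After cut $j$, each further cut shortens one of the sides that still exceed $\frac23\ell_j$, as long as any remain. Hence

$$\ell_{j+k}\le\tfrac23\ell_j,\qquad12\delta\le\ell_j\le1. \tag{3.4}$$

We first show that the trap holds.

**Lemma 3.2.** The slopes of the cones in $P$ sum to at most $\Gamma\delta^2$, and $0\le P\le\delta^2/2$ on the chart. Stage 3 is entered at a point $x\in\mathcal L$ such that

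$$\varphi(x)\le\varphi(x')+2\Gamma\delta^3\quad\text{for all }x'\in\mathcal F\cap B(x,\delta). \tag{3.5}$$

**Proof.** In variant T we have $e(w(\ell))/\ell\le54LK^3\delta^2(\delta/\ell+\ell^{1/2})$. By (3.4), $\sum_{j\ge1}\delta/\ell_j\le k/4$ and $\sum_{j\ge1}\ell_j^{1/2}\le6k$. The slopes therefore sum to at most

$$54LK^3\delta^2\,(8+75k)\le\Gamma\delta^2.$$

The cones are centred in the chart, so $P\le2\rho\Gamma\delta^2\le\delta^2/2$ there. Lemma 3.1 thus applies to every probe.

Take $\psi=\varphi$ in Stage 1. Say that a set is *sealed up to $e$* if $\psi\ge\psi(x)-e$ on it, and *sealed* if this holds with $e=0$. The following facts are immediate.

- **(S1)** Being sealed up to $e$ is preserved by moving to a better pivot, and by adding a cone centred at the pivot.
- **(S2)** After a probe of $E$ at resolution $w$ and a move to the better point, $\mathcal D(E)$ is sealed up to $e(w)$.
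- **(S3)** A set that is sealed up to $e$, and lies at distance at least $d$ from the pivot, becomes sealed when a cone of slope $e/d$ is added.

When $P=0$, a set sealed up to $e$ also becomes sealed after $\lceil e/(L\delta^3)\rceil$ accepted $\delta$-steps.

We claim that throughout Stage 2,

$$x\in\mathcal D(Q),\qquad\text{and}\qquad\mathcal D(Q^\delta)\setminus\mathcal D(Q)\text{ is sealed}. \tag{3.6}$$

After Step 1c, the shell is sealed up to $2e_0$ in variant T and sealed in variant D. By (S1) this remains so for the rest of Stage 1. On entry to Stage 2, the pivot lies in $\mathcal D(Q_0)$ at distance at least $\ell_0/2$ from the shell. In variant T the first cone therefore seals the shell. So (3.6) holds initially.

The value $\psi(x)$ never increases, so $\varphi(x)\le\psi(x)\le\varphi(a)$. Since $a$ is $\rho$-stalled, (2.3) applied to $x\in\mathcal D(Q_0)$ and $a$ gives

$$\|x-a\|\le K\ell_0+K\sqrt{3L\rho^3}\le\rho/2.$$

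It follows that

$$\mathcal F\cap B(x,\delta)\subseteq\mathcal D(Q^\delta). \tag{3.7}$$

An accepted $\delta$-step strictly lowers $\psi$, so by (3.6) and (3.7) it stays in $\mathcal D(Q)$. The probes also return points of $\mathcal D(Q)$.

Consider a cut in which $\pi_i(x)\ge b+\ell/2$ at Step 2c; the other case is symmetric. The distance from $x$ to $\mathcal D(E_1)$ is at least $\ell/6-\delta\ge\ell/12$. Steps 2a and 2b have therefore sealed $\mathcal D(E_1)$ in either variant. The new box $\tilde Q$ contains $\pi(x)$, and

$$\tilde Q^\delta\setminus\tilde Q\subseteq(Q^\delta\setminus Q)\cup E_1.$$

This proves (3.6).

After the final probe, $\mathcal D(Q^\delta)$ is sealed up to $e(\delta)\le\Gamma\delta^3$. Over a distance $\delta$, the penalty $P$ changes by at most $\Gamma\delta^3$. Thus (3.7) yields (3.5). If Stage 3 is instead entered after a rejected $\delta$-step, then $x$ is $\delta$-stalled, and (3.5) holds because $3L\le2\Gamma$. □

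Let $V$ be the largest number of $\rho$-stalled points of $\mathcal L$ whose pairwise distances exceed $\ell_0/2$. It does not depend on the tolerances, and it is finite if $\mathcal L$ is bounded.

**Lemma 3.3.** Stage 1 accepts at most $C\Delta$ $\rho$-steps and records at most $V$ centres. In variant T it also records at most $1+C\Delta/\epsilon_d$ centres. The remaining evaluation counts are bounded as follows.

| Variant | One execution of Step 1c | Stage 2 |
|---|---|---|
| T, $k=1$ | $C\log(2/\epsilon_d)$ | $C\log^2(2/\epsilon_d)$ |
| T, $k\ge2$ | $C\epsilon_d^{-(k-1)/3}$ | $C\epsilon_d^{-(k-1)/3}$ |
| D, $k\ge3$ | $CN_k(\epsilon_d)$ | $CN_k(\epsilon_d)$ |

**Proof.** Each accepted $\rho$-step lowers $\varphi$ by at least $L\rho^3$. Each centre is $\rho$-stalled, and by Step 1a it is farther than $\ell_0/2$ from all earlier centres.

In variant T, Stage 1 ends as soon as Step 1c fails to move the pivot. Every other execution of that step lowers $\varphi$ by at least $e_0\ge\delta^2\ell_0^{3/2}$. This gives the second bound on the number of centres.

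By Lemma 3.1, probing a slab of size $\mathcal O(\ell)$ in variant T costs at most

$$C\big[(\ell^{1/2}\delta^{-2/3})^{k-1}+\log(1/\delta)\big].$$

In variant D, the choice (3.3) balances the probes against the $\delta$-steps, since

$$\big(\ell/w(\ell)\big)^{k-1}=\big(w(\ell)/\delta\big)^3=(\ell/\delta)^{3(k-1)/(k+2)}.$$

Taking $\ell=\ell_0$ bounds the cost of Step 1c. By (3.4), Stage 2 makes at most $C\log(1/\delta)$ cuts, and positive powers of the $\ell_j$ sum geometrically. The logarithmic terms total at most $C\log^2(1/\delta)$, which is absorbed when $k\ge2$. It remains to use $\delta^{-2}\le C\epsilon_d^{-1}$. □

Inequality (3.5) does not yet give (2.1), because $g_r$ varies rapidly where the residual is small. Stage 3 closes this gap.

**Lemma 3.4.** Stage 3 terminates after at most $C\Lambda$ evaluations, where $\Lambda=\log\log(4+\kappa_J/\epsilon_p)$.

**Proof.** We have $\delta_{j+1}\le\delta_j/2$ for $j\ge0$, and $\delta_{j-1}^3/\delta_j=2^{2-2^{j-1}}\delta^2$ for $j\ge1$. Hence $\eta_j\le40\Gamma\delta^2$. We show by induction that

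$$\varphi(z_j)\le\varphi(x')+\eta_{j-1}\|x'-z_j\|+2\Gamma\delta_{j-1}^3\quad\text{for }x'\in\mathcal F\cap B(z_j,\delta_j). \tag{3.8}$$

For $j=0$ this is (3.5). Let $d=\|z_{j+1}-z_j\|$. Comparing $z_{j+1}$ with $z_j$ in the subproblem gives

$$\varphi(z_{j+1})+\eta_jd\le\varphi(z_j)+L\delta_j^3.$$

With (3.8), this yields $(\eta_j-\eta_{j-1})d\le3\Gamma\delta_{j-1}^3$, so $d\le3\delta_j/8$. Thus $B(z_{j+1},\delta_{j+1})\subseteq B(z_j,\delta_j)$. For feasible $x'$ in the smaller ball, the minimality of $z_{j+1}$, the triangle inequality and (2.2) give

$$\varphi(z_{j+1})\le\varphi(x')+\eta_j\|x'-z_{j+1}\|+2L\delta_j^3.$$

This completes the induction.

Now take $j$ with $8^{2^j}\ge\kappa_J/\epsilon_p$. Then $L\delta_j^3\le\epsilon_p\epsilon_d/(4\kappa_J)$. Write $z=z_{j+1}$ and suppose that $\|r(z)\|>\epsilon_p$. By (2.2), $T_{z_j}(z)\ne0$, and its direction $u=T_{z_j}(z)/\|T_{z_j}(z)\|$ satisfies

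$$\Big\|u-\frac{r(z)}{\|r(z)\|}\Big\|\le\frac{2L\delta_j^3}{\epsilon_p}\le\frac{\epsilon_d}{2\kappa_J}.$$

The ball constraint is inactive at $z$, so $-T_{z_j}'(z)^Tu$ is within distance $\eta_j$ of $\mathcal N_{\mathcal F}(z)$. Using (2.2) once more,

$$\operatorname{dist}\big(-g_r(z),\mathcal N_{\mathcal F}(z)\big)\le40\Gamma\delta^2+L\delta^2+\tfrac12\epsilon_d\le\epsilon_d.\qquad\square$$

We can now state the main result.

**Theorem 3.5.** Let AR.1 and AD($k$) hold. Apply Algorithm 3.1, with variant T if $k\le2$ and variant D otherwise. Let $\Lambda=\log\log(4+\kappa_J/\epsilon_p)$.

**(a)** If $V<\infty$, and in particular if $\mathcal L$ is bounded, a point satisfying (2.1) is found in at most

$$C\big[\Delta+V\,N_k(\epsilon_d)+\Lambda\big] \tag{3.9}$$

evaluations.

**(b)** If $k\le2$, then whether or not $V$ is finite, such a point is found in at most

$$C\big[(1+\Delta)M_k(\epsilon_d)+\Lambda\big] \tag{3.10}$$

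evaluations.

Here $N_k$ and $M_k$ are given by (1.3) and (1.4), and $C$ depends only on $k,K,L$ and $\rho_0$.

**Proof.** Multiply each bound on the number of centres in Lemma 3.3 by the cost of Step 1c. Then add the accepted $\rho$-steps, the cost of Stage 2, and the bound of Lemma 3.4. □

For problem (1.1), neither $k$ nor the other constants need be known.

**Corollary 3.6.** There is a deterministic algorithm, given only $x_0$, the tolerances and evaluations of $r$, with the following property. Suppose that $r$ has locally Lipschitz second derivatives on $\mathbb R^n$ and that $\mathcal L$ is bounded. Suppose that $\nabla^2\Phi$ has nullity at most $k\ge1$ at each second-order critical point of $\Phi$ in $\mathcal L$. Then the algorithm achieves (1.2) in

$$\mathcal O\big(N_k(\epsilon_d)+\log\log(4+1/\epsilon_p)\big)$$

evaluations. The implied constant depends on the problem but not on the tolerances.

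**Proof.** We may assume that $k\le n$ and take $X$ compact, so that AR.1 holds with an integer $L$. Then AD($k$) holds with $U$ formed from eigenvectors of $\nabla^2\Phi$, by Lemma 2.1 if $k<n$ and trivially if $k=n$. It persists when $K$ is increased or $\rho_0$ is decreased.

Enumerate the integer choices of $(k,K,L,1/\rho_0)$ and run one copy of Algorithm 3.1 for each. Give the $j$th copy a fraction $2^{-j}$ of the evaluations, and stop when any evaluated point satisfies (1.2). Some copy has valid parameters and an index independent of the tolerances. Theorem 3.5(a) applies to it. □

We make three remarks.

- The exponent in (3.9) is below $3/2$ for every $k$. For $k=2,3,4,5$ it is $1/3$, $3/5$, $3/4$ and $6/7$.
- The factor $V$ can be exponential in $n$, and $C$ can grow at least exponentially with $k$. The bound (3.10) involves neither $V$ nor $n$.
- Taking $\delta$-steps until one is rejected, and then running Stage 3, costs $\mathcal O(1+\Delta\epsilon_d^{-3/2}+\Lambda)$ evaluations and makes no use of (2.3). Interleaving this with Algorithm 3.1 retains the order of [1, Theorem 3.2] in all cases.

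### 3.4 Can the bound (3.9) be improved?

We use the following result of Sun and Bao [11]. Fix $k\ge2$, and consider deterministic algorithms that query the value, gradient and Hessian of a function $f$ with 1-Lipschitz Hessian on $[0,1]^k$. For small $\epsilon$, finding $y$ with $\operatorname{dist}(-\nabla f(y),\mathcal N_{[0,1]^k}(y))\le\epsilon$ requires at least $c_kN_k(\epsilon)$ queries in the worst case, where $c_k>0$.

**Proposition 3.7.** Let $2\le k\le n$ and $\mathcal F=[0,1]^k\times\mathbb R^{n-k}$. There is a family of problems satisfying AR.1 and AD($k$) on which $K,L,1/\rho_0,\Delta,V$ and $\Lambda$ are bounded in terms of $k$ alone. For small $\epsilon_d$, every deterministic algorithm needs at least $c_kN_k(\epsilon_d)-1$ evaluations to achieve (2.1) on some member of this family.

**Proof.** Take $f$ as above. One query at the centre of the cube gives a bound $\beta\ge1$ on $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$. It also gives a quadratic within $k^{3/2}$ of $f$ on the cube. Let $y_0$ minimize this quadratic over the cube, and consider the scalar residual

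$$r(y,z)=A+f(y)+W\|z\|^2,\qquad x_0=(y_0,0),\qquad W\ge4\beta,$$

with $A$ large enough that $r>0$. Then $L=1$ and $\Delta\le2k^{3/2}$. For any two points,

$$\frac{r(x)+r(x')}2-r\Big(\frac{x+x'}2\Big)\ge\frac W4\|z-z'\|^2-\frac\beta8\|y-y'\|^2.$$

Thus (2.3) holds with $U(y,z)=y$, $K=\sqrt{2k}$ and $\rho_0=1$.

Choose $W$ so large that $2k^{3/2}/W\le(\ell_0/8)^2$. Then $\|z\|\le\ell_0/8$ on $\mathcal L$, so $V$ is bounded in terms of $k$. On $X=[0,1]^k\times B(0,2)$ we may take $\kappa_J=\beta+4W$. With $\epsilon_p=\kappa_J$ and $A=\beta+2\kappa_J$, the quantity $\Lambda$ is constant and $r>\epsilon_p$ everywhere.

Any point satisfying (2.1) therefore solves the problem for $f$ with $\epsilon=\epsilon_d$. Each evaluation of $r$ takes one query of $f$, so the result of [11] applies. □

These examples have bounds on $k$ of the variables. We do not prove a corresponding lower bound for $\mathcal F=\mathbb R^n$.

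## 4 A trapping algorithm for equality-constrained problems

We turn to the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0. \tag{4.1}$$

Now $J$ denotes the Jacobian of $c$, and $\varphi=\|c\|$. As in [1, Theorem 5.4], we seek a point at which either

$$\|c(x)\|\le\epsilon_p\quad\text{and}\quad\frac{\|\nabla f(x)+J(x)^Ty\|}{\|(y,1)\|}\le\epsilon_d\quad\text{for some }y, \tag{4.2}$$

or

$$c(x)\ne0\quad\text{and}\quad\frac{\|J(x)^Tc(x)\|}{\|c(x)\|}\le\epsilon_d. \tag{4.3}$$

Fix $\kappa_c>0$ and put $\mathcal C_1=\{x:\|c(x)\|\le\kappa_c\}$. In the assumptions and in the definition of $V$, we enlarge the level set to

$$\mathcal L=\big\{x:\|c(x)\|\le\max\{\|c(x_0)\|,\kappa_c\}\big\}.$$

**AC.1** AR.1 and AD($k$) hold for $r=c$ and $\mathcal F=\mathbb R^n$.

**AC.2** On $\mathcal C_1$, the objective is twice continuously differentiable, its Hessian is Lipschitz continuous with constant $L$, and $f_{\rm low}\le f\le f_{\rm up}$.

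These assumptions involve no constraint qualification. AD($k$) always holds with $k=n$. By Lemma 2.1, it also holds if $c$ has bounded second derivatives on $X$, $x_0\in\mathcal C_1$, $J$ has $n-k$ singular values bounded away from zero on $\mathcal C_1$, and $\kappa_c$ is small enough. The remaining singular values may vanish.

Let $\epsilon=\min\{\epsilon_p,\epsilon_d\}$. Reduce $\rho_0$ if necessary so that $\rho_0\le\kappa_c/(2\kappa_J)$. Use the constants (3.1) with $\epsilon$ in place of $\epsilon_d$, and put $\tau=\delta^2$. Since $\tau\le\rho^4$, any point $a$ with $\|c(a)\|\le\tau$ is $\rho$-stalled, and its chart lies in $\mathcal C_1$.

The main idea is to add the same cones to the objective and to the constraint violation. We write

$$F=f+P,\qquad G=\|c\|+P,$$

with $P=0$ in Stage 1, and we keep $G\le\tau$ at the pivot.

A *constrained probe* of $E$ at resolution $w$ has two steps.

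1. Apply Lemma 3.1 with $h=\max\{\|c\|,\tau\}$, and evaluate $f$ and its first two derivatives at the centres of the resulting balls.
2. On the part of $\mathcal D(E)$ in each ball, minimize the model of $F$ subject to the model of $G$ being at most $\tau-e(w)/2$. If any of these subproblems is feasible, evaluate and return the solution $\hat x$ of least model value.

---

**Algorithm 4.1: Trapping for (4.1).**

**Phase 1.** Apply variant T of Algorithm 3.1 to $r=c$, with primal tolerance $\tau$ and dual tolerance $\epsilon$. If the resulting point has $\|c\|>\tau$, return it.

**Phase 2.** From that point, run Stages 1 and 2 of variant T afresh. Omit Step 1b, use constrained probes, and compare points by their values of $F$.

**Final step.** At the last pivot $x$, put $t=F(x)-\tau$ and $\omega=\max\{\|c\|,f-t\}$. Let $\omega_x$ be $\omega$ with $c$ and $f$ replaced by their second-order Taylor polynomials at $x$. Return a minimizer $x^+$ of $\omega_x+8\Gamma\delta^2\|\cdot-x\|$ over $B(x,\delta)$.

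---

## 5 Complexity for the equality-constrained problem

We first show that Phase 2 ends near a local minimizer of $\omega$ whose value is positive.

**Lemma 5.1.** Let AC.1 and AC.2 hold. Every pivot of Phase 2 satisfies $G(x)\le\tau$. At the last pivot,

$$\tfrac12\tau\le\omega(x)\le\tau,\qquad\omega(x)\le\omega(x')+2\Gamma\delta^3\quad\text{for all }x'\in B(x,\delta). \tag{5.1}$$

**Proof.** Any point of $\mathcal D(E)$ with $\|c\|\le\tau$ minimizes $\max\{\|c\|,\tau\}$, so it lies in one of the balls of the probe. The model errors on these balls are at most $e(w)/2$. Consequently $G(\hat x)\le\tau$. Moreover, any $x'\in\mathcal D(E)$ with $G(x')<\tau-e(w)$ is feasible for one of the subproblems, and so

$$F(\hat x)\le F(x')+e(w). \tag{5.2}$$

New cones vanish at the pivot, so $G(x)\le\tau$ is maintained.

Now call a set *sealed up to $e$* if each of its points $x'$ satisfies

$$G(x')\ge\tau-e\qquad\text{or}\qquad F(x')\ge F(x)-e.$$

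Properties (S1) and (S3) hold because each cone is added to both $F$ and $G$. Property (S2) follows from (5.2). The same inequality shows that Step 1c seals the shell up to $2e_0$. The slopes are as in Lemma 3.2, so they sum to at most $\Gamma\delta^2$, and $0\le P\le\tau/2$ on the chart.

In variant T, the proof of (3.6) used only these facts, so (3.6) holds here too. Since $\|c(x)\|$ and $\|c(a)\|$ are at most $\tau$, inequality (2.3) gives $\|x-a\|\le K\ell_0+K\delta\le\rho/2$. Hence (3.7) holds as well, and after the final probe $B(x,\delta)$ is sealed up to $e(\delta)$.

It follows that $\omega+P=\max\{G,F-t\}$ equals $\tau$ at $x$ and is at least $\tau-\Gamma\delta^3$ on $B(x,\delta)$. The bounds on the size and the Lipschitz constant of $P$ give (5.1). □

**Theorem 5.2.** Let AC.1 and AC.2 hold, and let $\epsilon=\min\{\epsilon_p,\epsilon_d\}\le1$. Algorithm 4.1 returns either a point satisfying (4.2), or a point satisfying (4.3) with $\|c\|\ge\epsilon/C'$.

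**(a)** If $\mathcal L$ is bounded, the number of evaluations of $f$, $c$ and their first two derivatives is at most

$$C'\big[\|c(x_0)\|+V\log^2(2/\epsilon)\big]\quad(k=1),\qquad C'\big[\|c(x_0)\|+V\epsilon^{-(k-1)/3}\big]\quad(k\ge2).$$

**(b)** If $k\le2$, then whether or not $\mathcal L$ is bounded, this number is at most

$$C'\big[1+\|c(x_0)\|+f_{\rm up}-f_{\rm low}\big]M_k(\epsilon).$$

The constant $C'$ depends only on $k,K,L,\rho_0,\kappa_J$ and $\kappa_c$.

**Proof.** Lemmas 3.3 and 3.4 bound the cost of Phase 1, the doubly logarithmic term being absorbed. If the algorithm stops there, then (4.3) holds and $\|c\|>\tau\ge\epsilon/C'$.

The counts of Lemma 3.3 also apply to Phase 2. Its centres are $\rho$-stalled and separated, so there are at most $V$ of them. Every execution of Step 1c except the last lowers $f$ by at least $e_0$, so there are also at most $1+(f_{\rm up}-f_{\rm low})/e_0$ of them. This proves the evaluation bounds.

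It remains to verify (4.2) at $x^+$. The error of $\omega_x$ on $B(x,\delta)$ is at most $L\delta^3$. Comparing $x^+$ with $x$ and using (5.1), we obtain

$$\omega(x)-3\Gamma\delta^3\le\omega_x(x^+)\le\omega(x)-8\Gamma\delta^2\|x^+-x\|.$$

This has three consequences. First, $\|x^+-x\|\le3\delta/8$, so the ball constraint is inactive. Second, $\|c(x^+)\|\le\tau+L\delta^3\le\epsilon_p$. Third, $\omega_x(x^+)\ge\tau/2-3\Gamma\delta^3>0$, because $\delta\le(4\Gamma)^{-2}$.

By the last property, the Taylor polynomial of $c$ is nonzero at $x^+$ whenever its norm attains the maximum defining $\omega_x$. The first-order conditions for the subproblem, together with the derivative estimate in (2.2) for $c$ and $f$, therefore give $\lambda\ge0$ and $v\in\mathbb R^m$ such that

$$\lambda+\|v\|=1,\qquad\|\lambda\nabla f(x^+)+J(x^+)^Tv\|\le8\Gamma\delta^2+L\delta^2.$$

Since $\|(v,\lambda)\|\ge1/\sqrt2$,

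$$\frac{\|\lambda\nabla f(x^+)+J(x^+)^Tv\|}{\|(v,\lambda)\|}\le13\Gamma\delta^2<\epsilon_d.$$

If $\lambda=0$, the ratio stays below $\epsilon_d$ when $\lambda$ is replaced by a small positive number. In either case $y=v/\lambda$ satisfies (4.2). □

At equal tolerances, the bound of [1, Theorem 5.4] is $\mathcal O(\epsilon^{-2})$. Theorem 5.2(a) gives the exponents $1/3$, $2/3$, $1$ and $4/3$ for $k=2,3,4,5$, all below the value $3/2$ asked for in [1]. This covers every problem in at most five variables that satisfies the smoothness assumptions and has $\mathcal L$ bounded. For $k\ge7$ it does not improve on [1].

## 6 Conclusions

For least-squares problems with Lipschitz continuous second derivatives and a bounded level set, we have bounded the cost of reaching a small residual or a small scaled gradient by a power of the tolerance that depends only on the number of degenerate directions. At a zero of the residual, that number is the nullity of the Jacobian. With at most two such directions, uniformly in the sense of AD($k$), the exponent stays below $3/2$ on unbounded level sets. Adding the same penalties to the objective and to the violation extends the method to equality constraints without a constraint qualification.

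Several questions remain open. We have established optimality only for Theorem 3.5(a), for deterministic methods with $k\ge2$ and with bounds on the variables allowed. We do not know whether the bounds of Theorems 3.5(b) and 5.2 are sharp, or whether one logarithm can be removed when $k=1$. Finally, our algorithms use every residual Hessian and minimize their models globally, so they give no guarantee on arithmetic cost.
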